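# The Bayes Gap Closes Faster: A Minimax Theory for In-Context Learning with a Hölder Bayes Predictor

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayes Gap is the part of the risk of in-context learning (ICL) that pretraining can remove. For $N$ pretraining prompts of length $p$, inputs in $\mathbb R^d$ and an $\alpha$-Hölder Bayes predictor, Wakayama and Suzuki state the bound $(pN)^{-2\alpha/(d+1+2\alpha)}+N^{-1}$ for uniform-attention Transformers. Under the same Hölder condition and Gaussian noise, we improve it, up to logarithms, to
$$(pN)^{-2\alpha/(d+2\alpha)}+(p^{3/2}N)^{-2\alpha/(d+3\alpha)}.$$
Exponential weighting attains this rate, and least squares over a finite subclass of the same architecture attains it with an added $N^{-1}$. The rate is minimax optimal when $N\le p^{d/(2\alpha)}$. We also determine the minimax exponent for every fixed $p$, where the effective dimension is $d+\alpha pd/(pd+\alpha)$. Finally, we show that some restriction on the noise is necessary: for general sub-Gaussian noise, no learning rule satisfies the earlier bound.

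## 1 Introduction

A pretrained language model can solve a new task from a few examples in its prompt (Brown et al., 2020). One explanation is that pretraining teaches the model the posterior mean under the distribution of tasks (Xie et al., 2022). This raises a quantitative question: how much pretraining data does that take?

Wakayama and Suzuki (2025), henceforth WS, study the question through the identity
$$\text{ICL risk}=\text{Bayes Gap}+\text{Posterior Variance}.$$
Only the first term depends on the model. Their main result (Theorem 3.2) assumes a Hölder condition on the Bayes predictor and states that a uniform-attention Transformer trained by least squares satisfies
$$\mathbb E R_{\rm BG}=\tilde O\big((pN)^{-\frac{2\alpha}{d+1+2\alpha}}+N^{-1}\big).\tag{1}$$
The exponent is that of density estimation on the $(d+1)$-dimensional space of examples. A posterior mean, however, has much more structure than a general Hölder function of the prompt. We use this structure to obtain three results.

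1. **Sharpen the Bayes Gap bound (Theorem 3.2).** For Gaussian noise, ignoring logarithms,
$$\mathbb E R_{\rm BG}\lesssim\underbrace{(pN)^{-\frac{2\alpha}{d+2\alpha}}}_{\text{a curve of tasks}}+\underbrace{(p^{3/2}N)^{-\frac{2\alpha}{d+3\alpha}}}_{\text{fluctuations around the curve}}.$$
The order of this bound never exceeds (1). It improves on (1) by a power of $pN$ when $\alpha<1$, and by a power of $p$ when $\alpha=1$.

2. **Identify minimax rates (Theorem 3.3).** The bound is optimal for $N\le p^{d/(2\alpha)}$. For fixed $p$, the optimal rate is $N^{-2\alpha/(d_p+2\alpha)+o(1)}$, where $d_p=d+\alpha pd/(pd+\alpha)<d+1$. Thus **the exponent in (1) is suboptimal at every fixed prompt length, including when $\alpha=1$**.

3. **Show that the noise law matters (Proposition 3.4).** WS state (1) for all sub-Gaussian noise. In that generality it fails for every learning rule.

Section 2 fixes the model, Section 3 states the results, and Section 4 lists what remains open. All proofs are in the Appendix, and none relies on (1).

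**Related Work**

*(A) Pretraining bounds for ICL.* WS is the closest work, and we know of no later improvement under its hypothesis. Ma et al. (2025) show that large softmax Transformers learn the posterior mean, without a rate in $N$. Later quantitative results assume a low-dimensional task distribution and use other criteria. For noiseless Hölder tasks of covering dimension $d_f$, Shi et al. (2026) bound the total risk by $\tilde O(p^{-1/3}+(p^2/N)^{2/(2+d_f+3d/\alpha)})$. Liu et al. (2026) obtain excess risk $N^{-1/s}+p^{-1/(d+1)}$ within a Wasserstein-Lipschitz class, where $s>2$ bounds the dimension of the task distribution. Fu et al. (2026) learn the predictive distribution in total variation over smooth finite-dimensional families. We make no separate assumption on the dimension or smoothness of the tasks.

*(B) Learning mixtures.* Bounding the error of an estimated posterior mean through the entropy of a class of mixtures is standard in empirical Bayes (Jiang and Zhang, 2009). We use Tweedie's formula (Efron, 2011), sparse grids (Smolyak, 1963), Maurey's sampling argument (Pisier, 1981), the telescoping idea of multilevel Monte Carlo (Giles, 2008), and the progressive mixture rule (Yang and Barron, 1999). The new ingredients are the structure of priors with a Hölder Bayes predictor, the resulting entropy bounds, and the lower-bound construction for fixed $p$.

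## 2 Problem Setup

### 2.1 Meta-Learning Model

Let $\mathcal C\subset[0,1]^d$ be compact and let $P_X$ be an unknown distribution on $\mathcal C$. A *prior* $\pi$ is the law of a jointly measurable random function $f:\mathcal C\to[-B,B]$. This includes the mixtures of task types in WS.

**Definition 2.1 (Prompts).** Draw $f\sim\pi$, inputs $x_1,\dots,x_{p+1}\sim P_X$ and noise $\varepsilon_1,\dots,\varepsilon_{p+1}\sim N(0,1)$, all independently. Put $y_i=f(x_i)+\varepsilon_i$. The context of length $k$ is $D^k=((x_i,y_i))_{i\le k}$, and the partial prompt is $P^k=(D^k,x_{k+1})$.

Any known positive noise variance reduces to this case by scaling. Pretraining observes $N$ independent prompts, each with its $p+1$ labels. Throughout, $p\ge2$ and $n:=pN$.

### 2.2 Transformer Architecture

We use the class of WS (Definition 2.2):
$$M_\theta(P^k)=\rho_\theta\Big(\frac1k\sum_{i\le k}\phi_\theta(x_i,y_i),\,x_{k+1}\Big).$$
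The encoder $\phi_\theta$ is a ReLU network with $m$ outputs, followed by $s\mapsto(s_++\frac\tau m\mathbf 1)/(\mathbf 1^\top s_++\tau)$ for a fixed $\tau\in(0,1]$. The network has depth $O(\log m)$, $O(m\log m)$ weights, and a product of spectral norms $O(m^{1/(d+1)})$. The decoder $\rho_\theta$ is a ReLU network of unrestricted size with spectral product $O(m^{1/2})$, clipped to $[-B,B]$.

### 2.3 Risk, Training, and Assumptions

Let $\varphi$ be the standard normal density. Write $\mathbb E_D$ for expectation under the posterior, whose $\pi$-density is proportional to $\prod_{(x,y)\in D}\varphi(y-f(x))$. The Bayes predictor at the query $z$ is $M^\pi(D,z)=\mathbb E_Df(z)$, and the Bayes Gap is
$$R_{\rm BG}(M)=\frac1p\sum_{k=1}^p\mathbb E\big(M(P^k)-M^\pi(P^k)\big)^2 .$$
The empirical risk minimizer (ERM) over a set $\Theta_0$ is
$$\hat\theta\in\arg\min_{\theta\in\Theta_0}\sum_{j=1}^N\sum_{k=1}^p\big(y_{j,k+1}-M_\theta(P_j^k)\big)^2.\tag{2}$$

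WS impose their Hölder condition on bounded examples, and their proof truncates labels at $Y:=B+\sqrt{2\log(4pn^2)}$. We use the same level and put $\mathcal U=\mathcal C\times[-Y,Y]$.

**Assumption 2.2 (Hölder Bayes predictor).** Fix $\alpha\in(0,1]$ and $L>0$. We write $\pi\in\mathcal H_K$ if, for $1\le k\le K$, all $u_i,u_i'\in\mathcal U$ and all $z,z'\in\mathcal C$,
$$|M^\pi(u_{1:k},z)-M^\pi(u'_{1:k},z')|\le\frac Lk\sum_{i=1}^k\|(u_i,z)-(u_i',z')\|_2^\alpha.\tag{H}$$

The hypothesis of WS is the case $K=p$. Constants $c,C>0$ depend only on $(d,\alpha,L,B)$ unless stated otherwise, and $a\preceq b$ means $a\le C(\log n)^Cb$. We put $\omega(x,x')=\|x-x'\|_2^\alpha+n^{-1/2}$.

## 3 Risk Analysis of Pretraining

We first describe the priors that satisfy (H). They concentrate near a single curve of functions, and the velocity of this curve is as smooth as the functions themselves.

**Proposition 3.1 (Tasks lie near a curve).** Let $\pi\in\mathcal H_K$ with $p\le K\le n$, and fix $x_0\in\mathcal C$. Put $T=f(x_0)+\varepsilon_0/\sqrt{\lfloor K/2\rfloor}$ with an independent $\varepsilon_0\sim N(0,1)$, and let $g_t(x)=\mathbb E[f(x)\mid T=t]$. For $|t|\le Y$ and $x,x'\in\mathcal C$,
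$$\operatorname{Var}(f(x)\mid T=t)\le C/K,\qquad|\partial_tg_t(x)|\le C,$$
$$|g_t(x)-g_t(x')|+|\partial_tg_t(x)-\partial_tg_t(x')|\le C\omega(x,x').$$

### 3.1 Bayes Gap: A Faster Upper Bound

*How much data is needed to learn such a prior?* For $K\ge p$, define
$$\mathfrak r_K=(pN)^{-\frac{2\alpha}{d+2\alpha}}+\min\Big\{K^{-1},\ (p^{3/2}N)^{-\frac{2\alpha}{d+3\alpha}}\Big\}.$$

**Theorem 3.2 (Improved Bayes Gap bound).** Let $K\ge p\ge2$ and $N\ge1$. There is a feature dimension $m$ for which the following hold uniformly over $\pi\in\mathcal H_K$ and $P_X$.

(a) For a finite set $\Theta_0$ of uniform-attention Transformers, chosen without knowledge of $\pi$, $P_X$ or the data, the ERM (2) satisfies
$$\mathbb E R_{\rm BG}(M_{\hat\theta})\preceq\mathfrak r_K+N^{-1}.$$

(b) A randomized pretraining rule based on exponential weights returns a uniform-attention Transformer $M_{\tilde\theta}$ with
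$$\mathbb E R_{\rm BG}(M_{\tilde\theta})\preceq\mathfrak r_K .$$

*Proof Idea*: By the last bound in Proposition 3.1, the whole curve costs only logarithmically more to describe than one Hölder function of $d$ variables. This gives the first term. The residual $f-g_T$ need not be smooth or low-dimensional. We expand its likelihood over dyadic scales and approximate each scale by a few sampled tasks, using fewer tasks at finer scales. This yields a small finite set of candidate priors. Their Bayes predictors inherit the stability in (H), which lets us pass from training error to test error with only $N$ independent prompts.

In particular, $\mathfrak r_p\le2(pN)^{-2\alpha/(d+3\alpha)}$. So the dimension $d+1$ in (1) can always be replaced by $d+\alpha$, and part (b) removes $N^{-1}$. If (H) holds at all lengths, $d+1$ can be replaced by $d$.

### 3.2 Minimax Rates: Long and Short Prompts

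*Can another method do better?* Take $\mathcal C=[0,1]^d$, and let $\mathfrak R_K(p,N)$ be the infimum, over all pretraining rules and all architectures, of $\sup_{\pi\in\mathcal H_K,P_X}\mathbb ER_{\rm BG}$.

**Theorem 3.3 (Minimax Bayes Gap).**

(a) For all $K\ge p$, $\mathfrak R_K(p,N)\ge c(pN)^{-2\alpha/(d+2\alpha)}$. Hence Theorem 3.2(b) is optimal up to logarithms whenever $K\ge(pN)^{2\alpha/(d+2\alpha)}$. For $K=p$, this is the range $N\le p^{d/(2\alpha)}$.

(b) For every fixed $p\ge2$, as $N\to\infty$,
$$\mathfrak R_p(p,N)=N^{-\frac{2\alpha}{d_p+2\alpha}}\,e^{O(\sqrt{\log N})},\qquad d_p=d+\frac{\alpha\,pd}{pd+\alpha}.$$
The upper bound is attained by the ERM (2) over a finite set of uniform-attention Transformers.

Since $d_p\uparrow d+\alpha$, the exponent $2\alpha/(d+3\alpha)$ is the best power of $pN$ that holds for all $p$ and $N$. The hard priors in (b) consist of rare tasks in which a coarse pattern on $p$ regions determines a fine pattern on one more region.

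### 3.3 Noise: Why a Restriction Is Needed

**Proposition 3.4 (Failure for general sub-Gaussian noise).** Fix $d$, $\alpha$ and $p$, and let the noise be uniform on $\{-1,1\}$. There are $\mathcal C$, $P_X$ and a family of bounded priors, satisfying (H) for $k\le p$ with $L$ independent of $N$, over which every pretraining rule has worst-case expected Bayes Gap at least $c_pN^{-2\alpha/(p+2\alpha)}$.

For $p>d+1$ this contradicts (1). The gap in the earlier argument is in Step 4 of the proof of WS's Lemma G.4. That step bounds an empirical process by $N^{-1/2}$ times its envelope, with no term for the complexity of the class across prompts.

**Scope of the results.** Our theorems are statistical: we do not bound $m$ or the training time, and (2) runs over a selected subclass of the architecture. We use (H) uniformly on $\mathcal U$, as in WS's theorem, rather than in the high-probability form discussed in their Appendix E. This is a strong condition. By Proposition 3.1, it forces $f(x)$ to be determined by $f(x_0)$ up to mean squared error $O(1/p)$.

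## 4 Conclusion

Under Gaussian noise, a Hölder Bayes predictor is easier to learn than a density on the space of examples. The effective dimension is $d$ for long prompts and $d_p<d+\alpha$ for prompts of fixed length.

**Limitations and Future Work.** We have not determined the minimax rate when $K=p\to\infty$ and $N$ is a power of $p$ larger than $p^{d/(2\alpha)}$. It is also open whether the rates can be reached in polynomial time.

# Appendix

## A Notation and Definitions

Put $\lambda=\log n$, $\beta=\alpha/d$ and $e_y(t)=e^{yt-t^2/2}$. The loss is bounded, so in the upper bounds we may assume that $n$ exceeds any given constant. For functions on $\mathcal C$, $\|\cdot\|$ is the $L^2$ norm under the input distribution in use.

**Contexts.** A context is *admissible* if its labels lie in $[-Y,Y]$. It is *regular* if, in addition, they are pairwise at least $n^{-4}$ apart. The context $D^{p+1}$ is admissible with probability at least $1-n^{-2}$, and regular with probability at least $1-2n^{-2}$. Also $\Pr(|T|>Y)\le n^{-2}$.

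The predictive density $q_{D,x}(y)=\mathbb E_D\varphi(y-f(x))$ lies between $ce^{-B|y|}\varphi(y)$ and $e^{B|y|}\varphi(y)$. For each constant $A$,
$$\int_{|y|>Y}e^{A|y|}\varphi(y)\,dy\le C_An^{-3/2}.\tag{3}$$

**Dyadic cells.** In each dyadic cell of side $2^{-\ell}$ that meets $\mathcal C$, fix a point of $\mathcal C$. Let $r_\ell$ send each input to the point of its cell, and put $\omega_\ell=2^{-\ell\alpha}$. The finest level $\Lambda$ will always satisfy $\epsilon:=\omega_\Lambda\ge n^{-1/2}$. Put $J=2^{\Lambda d}=\epsilon^{-d/\alpha}$. Since $\alpha\le d$,
$$2^{\ell d}\omega_\ell\le J\epsilon\qquad(0\le\ell\le\Lambda).\tag{4}$$
Let $\bar\pi$ be the law of $f\circ r_\Lambda$.

The *rounded input distribution* $\tilde P_X$ gives the point of each level-$\Lambda$ cell $Q$ mass proportional to $\lceil nJP_X(Q)\rceil$. There are at most $(nJ+1)^J$ such distributions, and $P_X(Q)\le(1+1/n)\tilde P_X(Q)$. Hence a nonnegative function of the cells of $p+1$ inputs has $P_X$-mean at most $e^2$ times its $\tilde P_X$-mean.

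**Records.** The *record* of a prompt replaces $y_{p+1}$ by a random sign $\varsigma$ with conditional mean $\operatorname{clip}_{[-Y,Y]}(y_{p+1})/(2Y)$. This device avoids any use of (H) at length $p+1$. By (3), under every prior $\nu$,
$$2Y\,\mathbb E[\varsigma\mid P^p]=M^\nu(P^p)+O(n^{-3/2}),\qquad|\mathbb E[\varsigma\mid P^p]|\le\tfrac12.\tag{5}$$
Let $\mathsf L_f$ be the density of the record given $f$, with the input distribution included in the reference measure. Put $\mathsf P_\nu=\mathbb E_{f\sim\nu}\mathsf L_f$; this function does not depend on $P_X$. For nonnegative functions, write $\mathsf H^2(a,b)=\int(\sqrt a-\sqrt b)^2$.

## B Technical Lemmas

**Lemma B.1 (Posterior regularity).** Let $\pi\in\mathcal H_K$ with $p\le K\le n$, and let $D$ be admissible of length $0\le k<K$.

(i) Let $(D',x')$ arise from $(D,x)$ by moving each input by at most $\rho\le\sqrt d$, and put $\omega=\rho^\alpha+n^{-1/2}$. Then $|q_{D,x}-q_{D',x'}|\le C\omega e^{C|y|}\varphi$ on $[-Y,Y]$, and $\mathrm{KL}(q_{D,x}\|q_{D',x'})\le C\omega^2$.

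(ii) For all $x,x',z\in\mathcal C$,
$$|\operatorname{Cov}_D(f(z),f(x))|\le\frac C{k+1},\qquad|\operatorname{Cov}_D(f(z),f(x)-f(x'))|\le\frac{C\omega(x,x')}{k+1}.$$

(iii) $\mathbb E(f(x)-f(x'))^2\le C\|x-x'\|_2^\alpha$.

**Lemma B.2 (Tails of the residual).** Take $K=p$ in Proposition 3.1 and put $h=\sqrt p\,(f-g_T)$. For each $A>0$ there are $\delta_A,C_A>0$ such that, for large $n$, $|t|\le Y$, all $x,x'$, and all $z,z'$ with $\omega(z,z')\le\delta_A$,
$$\mathbb E\Big[\Big(1+\frac{(h(x)-h(x'))^2}{\omega(x,x')}\Big)e^{ch(z)^2+A(h(z)-h(z'))^2}\,\Big|\,T=t\Big]\le C_A .$$

**Lemma B.3 (Divergences between records).**

(i) For functions bounded by $3B+1$, we have $\mathrm{KL}(\mathsf L_{f_1}\|\mathsf L_{f_2})\le p\|f_1-f_2\|^2$ and $\int\mathsf L_{f_1}^2/\mathsf L_{f_3}\le e^{Cp\|f_1-f_3\|^2}$. Moreover,
$$\int\frac{(\mathsf L_{f_1}-\mathsf L_{f_2})^2}{\mathsf L_{f_3}}\le Cp\|f_1-f_2\|^2e^{Cp\|f_1-f_3\|^2+Cp\|f_2-f_3\|^2}.$$

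(ii) For every prior $\nu$, $R_{\rm BG}(M^\nu)\le C\lambda\,\mathrm{KL}(\mathsf P_\pi\|\mathsf P_\nu)/p+C/n$.

(iii) If $\log(\mathsf P_\pi/\mathsf P_\nu)\le C\lambda$ with $\mathsf P_\pi$-probability at least $1-Cn^{-2}$, then $\mathrm{KL}(\mathsf P_\pi\|\mathsf P_\nu)\preceq\mathsf H^2(\mathsf P_\pi,\mathsf P_\nu)+p/n$.

(iv) If $\pi\in\mathcal H_p$, then $\mathsf H^2(\mathsf P_\pi,\mathsf P_{\bar\pi})\le Cp\epsilon^2$.

**Lemma B.4 (Maurey's lemma).** Let $V$ be a random element of a separable Hilbert space with $\mathbb E\|V\|\le a$. For each integer $s\ge1$, there are realizations $V^{(1)},\dots,V^{(s)}$ and numbers $c_i\in[0,2]$ such that $\|\mathbb EV-\sum_ic_iV^{(i)}\|\le2a/\sqrt s$.

**Lemma B.5 (Covering the priors).** There is a finite $\mathcal N\subset\mathcal H_p$ with $\log|\mathcal N|\preceq n\mathfrak r_K$ such that, for all $\pi\in\mathcal H_K$ and $P_X$,
$$\min_{\nu\in\mathcal N}\mathrm{KL}(\mathsf P_\pi\|\mathsf P_\nu)\preceq p\,\mathfrak r_K.$$

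**Lemma B.6 (Covering at fixed length).** Let constants depend also on $p$. There is a finite $\mathcal N\subset\mathcal H_p$ with $\log|\mathcal N|\preceq\epsilon^{-d_p/\alpha}$ such that $\min_{\nu\in\mathcal N}\mathrm{KL}(\mathsf P_\pi\|\mathsf P_\nu)\le e^{CY}\epsilon^2$ for all $\pi\in\mathcal H_p$ and $P_X$.

**Lemma B.7 (Realization by Transformers).** For each finite $\mathcal N\subset\mathcal H_p$ there is a feature dimension $m$ with the following property. For every mixture $\nu$ of members of $\mathcal N$, some Transformer satisfies $|M_{\theta(\nu)}-M^\nu|\le1/n$ for all regular contexts of length $1,\dots,p$ and all queries.

**Lemma B.8 (Oracle inequality).** Let $\pi\in\mathcal H_p$, let $\mathcal N\subset\mathcal H_p$ be finite, and put $\Theta_0=\{\theta(\nu):\nu\in\mathcal N\}$. The ERM (2) satisfies
$$\mathbb ER_{\rm BG}(M_{\hat\theta})\preceq\min_{\nu\in\mathcal N}R_{\rm BG}(M^\nu)+\frac{\log|\mathcal N|}{pN}+\frac1N .$$

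## C Proofs of the Main Results

### Proof of Proposition 3.1

Put $k_0=\lfloor K/2\rfloor<K$. Conditioning on $T=t$ gives the same posterior as the context $D_t$ made of $k_0$ copies of $(x_0,t)$. Hence $g_t=M^\pi(D_t,\cdot)$ and $\partial_tg_t(x)=k_0\operatorname{Cov}_{D_t}(f(x),f(x_0))$. All claims follow from (H) and Lemma B.1(ii). ∎

### Proof of Theorem 3.2

Take $\mathcal N$ from Lemma B.5. Part (a) follows from Lemmas B.3(ii) and B.8.

For (b), convert the pretraining prompts to records. Start from uniform weights on $\mathcal N$, and let $w_j$ be the posterior weights after $j$ records. Put
$$\tilde\nu=\frac1{N+1}\sum_{j=0}^N\sum_{\nu\in\mathcal N}w_j(\nu)\,\nu,\qquad\tilde\theta=\theta(\tilde\nu).$$
Convexity and the chain rule give
$$\mathbb E\,\mathrm{KL}(\mathsf P_\pi\|\mathsf P_{\tilde\nu})\le\frac{\mathrm{KL}\big(\mathsf P_\pi^{\otimes(N+1)}\,\big\|\,|\mathcal N|^{-1}\sum_\nu\mathsf P_\nu^{\otimes(N+1)}\big)}{N+1}\le\min_\nu\mathrm{KL}(\mathsf P_\pi\|\mathsf P_\nu)+\frac{\log|\mathcal N|}{N+1}.$$
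The right side is $\preceq p\,\mathfrak r_K$. Lemmas B.3(ii) and B.7 finish the proof. ∎

### Proof of Theorem 3.3

**Part (a).** If $f$ is bounded by $B$ and $\alpha$-Hölder with constant $L$, then the point mass at $f$ lies in every $\mathcal H_K$, and its Bayes predictor is $f$. The pretraining data and the test context contain at most $(N+1)(p+1)\le3n$ observations of $f$. With uniform inputs and Gaussian noise, the minimax squared $L^2$ risk over this ball from $3n$ observations is at least $cn^{-2\alpha/(d+2\alpha)}$ (Stone, 1982). Apply this to the estimator that uses the first $k$ test examples, with $k$ uniform on $\{1,\dots,p\}$.

**Part (b).** Constants may now depend on $p$. The upper bound follows from Lemmas B.6, B.3(ii) and B.8 with $\epsilon\asymp N^{-\alpha/(d_p+2\alpha)}$. For the lower bound, take $P_X$ uniform.

**Step 1 (construction).** Fix disjoint cubes $\mathcal C_0,\dots,\mathcal C_p\subset[0,1]^d$. Divide each of $\mathcal C_1,\dots,\mathcal C_p$ into $G$ equal cubic cells, where $G$ is a power of $2^d$. Divide $\mathcal C_0$ into $J=\lceil G^{(p+\beta)/\alpha}\rceil^d$ cells. Choose the least $G$ for which $G^pJ^{1+2\beta}\ge N$. Then
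$$J^\beta\asymp G^{p+\beta},\qquad J^{-2\beta}\asymp N^{-2\alpha/(d_p+2\alpha)}.$$
Put $\eta=G^{-p/2}$ and $w=G^{-\beta}e^{-C_1Y}$, with $C_1$ a large constant.

On each cell $Q$, let $\psi(x)=B\min\{1,4\operatorname{dist}(x,\partial Q)/\operatorname{side}(Q)\}$. A task equals $\vartheta_Q\psi$ on $Q$ and vanishes outside the cubes. Let $W$ be a $G\times G$ Hadamard matrix. Each array $\gamma\in\{\pm1\}^{[G]^p\times[J]}$ defines a prior as follows. With probability $1-w$, all coefficients $\vartheta_Q$ vanish. Otherwise, draw $a\in[G]^p$ and $s\in\{\pm1\}^p$ uniformly, and assign

- $s_iW_{a_i,g}$ to cell $g$ of $\mathcal C_i$, for $1\le i\le p$;
- $\eta\,s_1\cdots s_p\,\gamma(a,j)$ to cell $j$ of $\mathcal C_0$.

For $g\in[G]^p$, let $\hat\gamma(g,j)=G^{-p}\sum_a\gamma(a,j)\prod_iW_{a_i,g_i}$. By Hoeffding's inequality, at least half of all arrays satisfy $\max|\hat\gamma|\le C\eta\sqrt\lambda$. A Hamming ball of relative radius $1/4$ contains at most a fraction $e^{-G^pJ/8}$ of all arrays. We can therefore keep at least $\frac12e^{G^pJ/8}$ arrays that satisfy this bound and differ pairwise in at least a quarter of their entries.

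**Step 2 (a derivative bound).** Consider $\Phi=\mathbb E\prod_{i=1}^{k+1}\chi_i(f(x_i))$, where $k\le p$ and each $\chi_i(t)$ is $1$, $t$ or $e_{y_i}(t)$. Fix the cells of the points, and view $\Phi$ as a function of the heights $\psi_i=\psi(x_i)$. With $E=\exp(C\sum_i(1+|y_i|))$,
$$|\partial_{\psi_i}\Phi|+|\partial_{y_i}\Phi|\le wE,\qquad|\partial_{\psi_i}\Phi|\le w\eta^2\sqrt\lambda\,E\quad\text{if }x_i\in\mathcal C_0.\tag{6}$$
The first bound holds because $f=0$ with probability $1-w$. For the second, write
$$\partial_{\psi_i}\Phi=\mathbb E\Big[\vartheta_{Q(x_i)}\chi_i'(f(x_i))\prod_{l\ne i}\chi_l(f(x_l))\Big].$$
Setting $f=0$ on $\mathcal C_0$ inside $\chi_i'$ and the $\chi_l$ changes this by at most $w\eta^2E$. After averaging over $s$, what remains is zero unless the other points occupy $\mathcal C_1,\dots,\mathcal C_p$, one each. In that case it equals $w\eta\,\hat\gamma(g,j)\chi_i'(0)\prod_{l\ne i}\chi_l^{\rm odd}(\psi_l)$, where $(g,j)$ lists the cells and $\chi^{\rm odd}$ is the odd part of $\chi$. This proves (6).

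**Step 3 (the Hölder condition).** Move one point by a distance $\rho$. If it stays in its cell, its height changes by at most $C(\rho/\text{side})^\alpha$. Otherwise both its old and new heights obey this bound, and at height zero $\Phi$ does not depend on the cell.

We have $wG^\beta\asymp w\eta^2J^\beta\asymp e^{-C_1Y}$. So (6) shows that, for labels in $[-Y,Y]$, $\Phi$ is $\alpha$-Hölder in each input and each label with constant $e^{(C-C_1)Y}$. The Bayes predictor is a bounded ratio of two such functions, with denominator at least $1-w\ge1/2$. For large $C_1$, all the priors lie in $\mathcal H_p$.

**Step 4 (Fano's inequality).** Let $\mu_0$ be the law of a labeled prompt when $f=0$. The $\mu_0$-density of a labeled prompt is a function $\Phi_\gamma\ge1/2$ of the above form. It does not depend on $\gamma$ when all heights in $\mathcal C_0$ vanish. By (6), the $\chi^2$ divergence between any two of these laws is at most $C\lambda w^2\eta^4$. The KL divergence for $N$ prompts is thus at most $C\lambda e^{-2C_1Y}NJ^{-2\beta}=o(G^pJ)$.

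Now suppose that $x_i\in\mathcal C_i$ and $y_i\in[1,2]$ for $i\le p$, that $x_{p+1}\in\mathcal C_0$, and that all heights equal $B$. This event has $\mu_0$-probability at least $c$, and on it the cells $(g,j)$ are uniform. The Bayes predictor there is $w\eta\hat\gamma(g,j)$ times a factor that is at least $c$ and does not depend on $\gamma$. Orthogonality of $W$ gives
$$\operatorname{avg}_{g,j}(\hat\gamma-\hat\gamma')^2=G^{-p}\operatorname{avg}_{a,j}(\gamma-\gamma')^2\ge\eta^2.$$
Hence the Bayes predictors at length $p$ have pairwise squared $L^2(\mu_0)$ distances at least $cw^2\eta^4$. The Bayes Gap is at least $1/(2p)$ times the squared $L^2(\mu_0)$ error at this length. Fano's inequality (Tsybakov, 2009, Chapter 2) yields
$$\mathfrak R_p\ge cw^2\eta^4\asymp J^{-2\beta}e^{-2C_1Y}.\qquad∎$$

### Proof of Proposition 3.4

Let $P_X$ be uniform on a set $\mathcal C=\{z_0,\dots,z_p\}$ of distinct points. Put $f(z_i)=\vartheta_i/4$, where $\vartheta\in[-1,1]^{p+1}$ has density
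$$2^{-p-1}\{1+\vartheta_0\Psi(\vartheta_1,\dots,\vartheta_p)\}.$$
Here $|\Psi|\le1/2$, and $\Psi$ is $\alpha$-Hölder with constant $1$.

A label at $z_i$ reveals $\vartheta_i=4(y-\operatorname{sign}y)$. Extend this decoding to a Lipschitz map $\mathbb R\to[-1,1]$, and average the decoded values at repeated inputs. The Bayes predictor is then one quarter of the conditional mean of one coordinate given the revealed coordinates. This is a Hölder function of the labels, because the density is Hölder and bounded below. Any change of input has size bounded below, and the predictor is bounded. So (H) holds for $k\le p$, with $L$ independent of $\Psi$ and $N$.

With probability $(p+1)^{-p-1}$ the inputs are $z_1,\dots,z_p,z_0$, in this order. The Bayes predictor is then $\Psi(\vartheta_{1:p})/12$, where $\vartheta_{1:p}$ is uniform. Give the learner the $N$ complete vectors $\vartheta$. Let $\Psi$ be a signed sum of $\asymp\delta^{-p}$ disjoint bumps of width $\delta$ and height $c\delta^\alpha$. Flipping one sign changes the law of the data by at most $CN\delta^{p+2\alpha}$ in KL divergence. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) with $\delta\asymp N^{-1/(p+2\alpha)}$ gives risk at least $c_p\delta^{2\alpha}$. ∎

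## D Proofs of the Technical Lemmas

### Proof of Lemma B.1

(i) Write $q=q_{D,x}$, $q'=q_{D',x'}$ and $u=\log(q/q')$. Differentiation gives Tweedie's formula
$$\partial_y\log q(y)=M^\pi\big((D,(x,y)),x\big)-y.$$
Thus $|\partial_yu|\le C\omega$ on $[-Y,Y]$ by (H), and $|\partial_yu|\le2B$ everywhere. Using (3),
$$|e^{-u(0)}-1|=\Big|\int q'\,(e^{u-u(0)}-1)\Big|\le C\omega.$$
Exchanging $q$ and $q'$ bounds $|e^{u(0)}-1|$ in the same way. Hence $|u(y)|\le C\omega(1+|y|)$ on $[-Y,Y]$, which gives the pointwise bound. With (3), it also gives $\mathrm{KL}(q\|q')\le\int(q-q')^2/q'\le C\omega^2$.

(ii) Put $m_x(y)=M^\pi((D,(x,y)),z)-\mathbb E_Df(z)$. Then
$$\int m_x\,q_{D,x}\,dy=0,\qquad\operatorname{Cov}_D(f(z),f(x))=\int y\,m_x\,q_{D,x}\,dy.$$
The first identity, (H) and (3) give $|m_x(y)|\le C(1+|y|)/(k+1)$ on $[-Y,Y]$. This proves the first bound.

For the second, write
$$m_xq_{D,x}-m_{x'}q_{D,x'}=(m_x-m_{x'})q_{D,x}+m_{x'}(q_{D,x}-q_{D,x'}).$$
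On $[-Y,Y]$, (H) gives $|m_x-m_{x'}|\le L\|x-x'\|_2^\alpha/(k+1)$, and (i) controls the other term. The tails contribute at most $Cn^{-3/2}\le Cn^{-1/2}/(k+1)$.

(iii) Apply (H) with the single example $(z,B+1)$ and the queries $x,x'$. It gives
$$\big|\mathbb E[(f(x)-f(x'))\varphi(B+1-f(z))]\big|\le L\|x-x'\|_2^\alpha.$$
Subtract the cases $z=x$ and $z=x'$. The claim follows because $t\mapsto\varphi(B+1-t)$ has derivative at least $c$ on $[-B,B]$. ∎

### Proof of Lemma B.2

Write $\mathbb E_t$ for expectation given $T=t$. Put $v=(h(z),h(z'))$, $\zeta=v_1-v_2$, $\xi=h(x)-h(x')$ and $\omega=\omega(x,x')$. By Lemma B.1(ii), there is $C_0\ge1$ such that, after any admissible context of length between $\lfloor p/2\rfloor$ and $p-1$,
$$\operatorname{Var}v_i\le C_0,\qquad\operatorname{Var}\zeta\le C_0\delta_A,\qquad\operatorname{Var}\xi\le C_0\omega.\tag{7}$$
These variables are centered under $\mathbb E_t$. If $p<16C_0$, then $h$ is bounded and the claim follows. Otherwise put $j=\lfloor p/(16C_0)\rfloor$ and $\kappa=j/p\in[\frac1{32C_0},\frac1{16C_0}]$.

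**Step 1 (tilts are posteriors).** Let $\mathcal S=\{s\in\mathbb R^2:\|s\|_\infty\le\kappa\sqrt p\,(Y-B)\}$. For $s\in\mathcal S$, append to $D_t$ $j$ copies of each of
$$\big(z,\ g_t(z)+s_1/(\kappa\sqrt p)\big),\qquad\big(z',\ g_t(z')+s_2/(\kappa\sqrt p)\big).$$
The resulting context is admissible and shorter than $p$. Its posterior $\mathbb E^s$ has density $e^{s\cdot v-\kappa|v|^2/2}/\Gamma(s)$ relative to $\mathbb E_t$, where $\Gamma(s)$ is the normalizing constant. So (7) holds under $\mathbb E^s$.

Jensen's inequality gives $1/2\le\Gamma(0)\le1$, whence $\mathbb E^0|v|^2\le C$ and $\mathbb E^0\xi^2\le C\omega$. The gradient of $\mathbb E^s\xi$ is $\operatorname{Cov}^s(\xi,v)$, and the Hessian of $\log\Gamma$ is $\operatorname{Cov}^s(v)$. Integrating from $0$ to $s=a+b(1,-1)\in\mathcal S$ gives
$$\mathbb E^s\xi^2\le C\omega(1+|s|^2),\qquad\log\Gamma(s)\le C|s|+2C_0|a|^2+C_0\delta_Ab^2.\tag{8}$$

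**Step 2 (averaging the tilts).** Draw $a\sim N(0,2\kappa I_2)$ and $b\sim N(0,2A)$ independently. For fixed $v$, weighting by $e^{s\cdot v}$ shifts the mean of $s$ by at most $C_A\sqrt p$. For large $n$, the shifted Gaussian lies in $\mathcal S$ with probability at least $1/2$. Therefore
$$e^{\kappa|v|^2/2+A\zeta^2}\le2\,\mathbb E_{a,b}\big[\mathbf 1_{\mathcal S}(s)\,e^{s\cdot v-\kappa|v|^2/2}\big].$$
Multiply by $1+\xi^2/\omega$, apply $\mathbb E_t$, and use (8). With $\delta_A=1/(8AC_0)$, the remaining Gaussian integral is bounded, since $2C_0\le1/(8\kappa)$ and $C_0\delta_A=1/(8A)$. ∎

### Proof of Lemma B.3

(i) By data processing, it suffices to treat $p+1$ Gaussian labels. The KL bound is then immediate. Given the inputs, let $a_i$ list the values of $f_i-f_3$, and put $\Gamma(a)=e^{a\cdot\varepsilon-|a|^2/2}$. Then $\mathbb E\Gamma(a)^2=e^{|a|^2}$. The derivative of $\Gamma$ in direction $u$ has second moment $e^{|a|^2}(|u|^2+(a\cdot u)^2)\le|u|^2e^{2|a|^2}$. Hence
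$$\mathbb E(\Gamma(a_1)-\Gamma(a_2))^2\le|a_1-a_2|^2e^{2|a_1|^2+2|a_2|^2}.$$
Average over the independent inputs, using $e^v\le1+Cv$ for bounded $v\ge0$.

(ii) Expand the KL divergence by the chain rule. For $k<p$, the two predictive densities satisfy
$$\Big(\int y(q-q')\Big)^2\le2\mathsf H^2(q,q')\int y^2(q+q')\le C\,\mathrm{KL}(q\|q').$$
For $k=p$, use Pinsker's inequality and (5).

(iii) This is a comparison of the type in Wong and Shen (1995). With $r=\mathsf P_\pi/\mathsf P_\nu$, the divergence is $\int\mathsf P_\nu\,(r\log r-r+1)$. Where $\log r\le C\lambda$, use the elementary inequality $r\log r-r+1\le(3+\log_+r)(\sqrt r-1)^2$. Elsewhere, bound the integrand by $\mathsf P_\pi\log r$. Since $|\log r|\le C\sum_{i\le p}(1+|y_i|)$, Cauchy–Schwarz bounds this part by $Cp/n$.

(iv) The posterior under $\bar\pi$ is obtained from that under $\pi$ by applying $r_\Lambda$ to all inputs. On admissible contexts, each of the $p+1$ terms in the chain rule for $\mathrm{KL}(\mathsf P_\pi\|\mathsf P_{\bar\pi})$ is at most $C\epsilon^2$. For the Gaussian labels this is Lemma B.1(i), and for the sign it follows from (H) and (5). Other contexts have probability at most $n^{-2}$, and on them each term is at most $C$. Finally, $\mathsf H^2\le\mathrm{KL}$. ∎

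### Proof of Lemma B.4

Put $w=1+\|V\|/a$, and sample with density $w/\mathbb Ew$. Under this law, $V\,\mathbb Ew/w$ has mean $\mathbb EV$ and norm at most $2a$. The average of $s$ independent copies has mean squared error at most $4a^2/s$, so some realization achieves the bound. ∎

### Proof of Lemma B.5

We assign a code to each pair $(\pi,P_X)$ and show that priors with the same code are close. The set $\mathcal N$ contains one prior for each code that occurs. We may assume $K\le n$.

**Step 1 (coding the curve).** Let $\mathbb T=\epsilon\mathbb Z\cap[-Y,Y]$, so that $|\mathbb T|\le n$. Let $\hat T$ be a point of $\mathbb T$ nearest to $T$. Expand
$$g_t\circ r_\Lambda=g_t\circ r_0+\sum_{\ell=1}^\Lambda(g_t\circ r_\ell-g_t\circ r_{\ell-1}).$$
The level-$\ell$ term has at most $2^{\ell d}$ cell values. By Proposition 3.1, each is $C\omega_\ell$-Lipschitz in $t$. Record each value to precision $\epsilon/(\Lambda+1)$, on a grid in $t$ of mesh $\epsilon/((\Lambda+1)\omega_\ell)$. By (4), this takes $\preceq\sum_\ell2^{\ell d}\omega_\ell/\epsilon\preceq J$ bits. After clipping, it determines level-$\Lambda$ step functions $\hat g_t$ with
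$$|\hat g_t|\le B,\qquad\|\hat g_t-g_t\|_\infty\le C\epsilon\qquad(t\in\mathbb T).$$

The *first code* consists of $\hat g$ and the integers $\lfloor n^3\Pr(\hat T=t)\rfloor$ for $t\in\mathbb T$. It has $\preceq J+1/\epsilon\preceq J$ bits. If two priors share it, their laws of $\hat T$ are within $n^{-2}$ in total variation.

**Step 2 (the bound involving $K$).** Proposition 3.1 gives $\mathbb E\|f-\hat g_{\hat T}\|^2\le C(\epsilon^2+1/K)$. Two priors with the same first code therefore have a coupling with $\mathbb E\|f-f'\|^2\le C(\epsilon^2+1/K)$. By convexity and Lemma B.3(i),
$$\mathrm{KL}(\mathsf P_\pi\|\mathsf P_{\pi'})\le Cp(\epsilon^2+1/K).$$
Take $\epsilon\asymp n^{-\alpha/(d+2\alpha)}$, so that $J\asymp n\epsilon^2$. This proves the lemma when the minimum in $\mathfrak r_K$ is $1/K$. It also covers $N\le p^{d/(2\alpha)}$, since then $1/K\le1/p\le n^{-2\alpha/(d+2\alpha)}$.

In the remaining case we use only $\pi\in\mathcal H_p$. Define $T$ and the first code with $K=p$, and take
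$$\epsilon\asymp(p^{3/2}N)^{-\alpha/(d+3\alpha)}.$$
Since $N>p^{d/(2\alpha)}$, we have $p\epsilon^2\le C$.

**Step 3 (telescoping the likelihood).** Let $\ell_0$ be a constant, chosen in Step 4. The event
$$\mathcal E=\{|T|\le Y,\ \|h\circ r_{\ell_0}\|_\infty\le\lambda\}$$
has probability at least $1-2n^{-2}$ by Lemma B.2. For $\ell_0\le\ell\le\Lambda$, put
$$F_\ell=\hat g_{\hat T}+[(f-g_T)\circ r_\ell],$$
where the brackets round to multiples of $1/n$. Define $V_{\ell_0}=\mathbf 1_{\mathcal E}\mathsf L_{F_{\ell_0}}$ and $V_\ell=\mathbf 1_{\mathcal E}(\mathsf L_{F_\ell}-\mathsf L_{F_{\ell-1}})$ for $\ell>\ell_0$. Then
$$\mathsf P_*:=\mathbb E[\mathbf 1_{\mathcal E}\mathsf L_{F_\Lambda}]=\sum_{\ell=\ell_0}^\Lambda\mathbb EV_\ell.$$
On $\mathcal E$ we have $\|F_\Lambda-f\circ r_\Lambda\|_\infty\le C\epsilon$. Convexity and Lemma B.3(i),(iv) give, for every input distribution,
$$\mathsf H^2(\mathsf P_\pi,\mathsf P_*)\le Cp\epsilon^2.\tag{9}$$

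**Step 4 (size of each level).** Work under $\tilde P_X$, with the Hilbert norm $\|V\|_*^2=\int V^2/\mathsf P_*$. We claim that
$$(\mathbb E\|V_\ell\|_*)^2\preceq\sqrt p\,\omega_\ell.\tag{10}$$
Partition $\mathcal E$ into classes $\mathcal E_a$ according to the integer parts of $\sqrt p\,T$ and of the values of $h\circ r_{\ell_0}$. Since $\ell_0$ is constant, there are $\preceq\sqrt p$ classes. We discard those of probability zero. Put
$$b_\ell=\|h\circ r_\ell-h\circ r_{\ell_0}\|^2,\qquad\kappa_\ell=\|h\circ r_\ell-h\circ r_{\ell-1}\|^2+\omega_\ell,$$
with the conventions $b_{\ell_0-1}=0$ and $\kappa_{\ell_0}=1$.

Take two outcomes in the same class, and mark the second by a prime. Proposition 3.1 and $p\epsilon^2\le C$ give $p\|F_\ell-F'_\Lambda\|^2\le C(1+b_\ell+b'_\Lambda)$. By Lemma B.3(i),
$$\int V_\ell^2/\mathsf L_{F'_\Lambda}\le C\kappa_\ell\,e^{A(b_\ell+b_{\ell-1}+b'_\Lambda)},$$
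where the constant $A$ does not depend on $\ell_0$.

Let $Z_a=\mathbb E[\mathbf 1_{\mathcal E_a}e^{-Ab_\Lambda}]$. Cauchy–Schwarz gives $1/\mathsf P_*\le Z_a^{-2}\,\mathbb E[\mathbf 1_{\mathcal E_a}e^{-2Ab_\Lambda}/\mathsf L_{F_\Lambda}]$. Consequently, on $\mathcal E_a$,
$$\|V_\ell\|_*^2\le CZ_a^{-1}\kappa_\ell\,e^{A(b_\ell+b_{\ell-1})}.$$
The variable $U=\sum_a\mathbf 1_{\mathcal E_a}e^{-Ab_\Lambda}/Z_a$ has mean equal to the number of classes. A second use of Cauchy–Schwarz yields
$$(\mathbb E\|V_\ell\|_*)^2\le\mathbb EU\cdot\mathbb E\big[\mathbf 1_{\mathcal E}\|V_\ell\|_*^2/U\big]\preceq\sqrt p\;\mathbb E\big[\mathbf 1_{\mathcal E}\,\kappa_\ell\,e^{A(b_\ell+b_{\ell-1}+b_\Lambda)}\big].$$
The exponential is at most $e^{3Ab_\ell}+e^{3Ab_{\ell-1}}+e^{3Ab_\Lambda}$. For $j\ge\ell_0$, Jensen's inequality gives
$$e^{3Ab_j}\le\int e^{3A(h(r_jz)-h(r_{\ell_0}z))^2}\,d\tilde P_X(z).$$
The points $r_jz$ and $r_{\ell_0}z$ share a level-$\ell_0$ cell. Choose $\ell_0$ so large that Lemma B.2 applies to such pairs with $3A$. It bounds the last expectation by $C\omega_\ell$, which proves (10).

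**Step 5 (the second code).** By (10) and Lemma B.4, $\mathbb EV_\ell$ is within $\sqrt p\,\epsilon$, in $\|\cdot\|_*$, of a combination of
$$s_\ell\preceq1+\frac{\omega_\ell}{\sqrt p\,\epsilon^2}$$
realizations of $V_\ell$. Sum these combinations over $\ell$, and round the coefficients to multiples of $n^{-3}$. Call the result $\mathsf Q$. The rounding costs $\preceq n^{-2}$ in $L^1$. Using $(\sqrt a-\sqrt{b_+})^2\le(a-b)^2/a$ and $\mathsf H^2(a,b)\le\|a-b\|_1$, we obtain
$$\mathsf H^2(\mathsf P_*,\mathsf Q_+)\preceq p\epsilon^2.\tag{11}$$
Both functions depend on the inputs only through their level-$\Lambda$ cells, so (11) also holds under $P_X$.

The *second code* consists of the first code, $\tilde P_X$ and $\mathsf Q$. Given $\hat g$, a realization of $V_\ell$ takes $\preceq2^{\ell d}$ bits. By (4) and $p\epsilon^2\le C$, the total length is
$$\preceq J+\sum_\ell2^{\ell d}s_\ell\preceq\frac J{\sqrt p\,\epsilon}\asymp n\epsilon^2.$$
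If $\pi$ and $\pi'$ share the second code, then (9) and (11) give $\mathsf H^2(\mathsf P_\pi,\mathsf P_{\pi'})\preceq p\epsilon^2$ under $P_X$.

**Step 6 (from Hellinger to KL).** It remains to verify the hypothesis of Lemma B.3(iii) under $P_X$. Let $\mathcal B_t=\{f:p\|f-\hat g_t\|^2\le C\lambda\}$. By Lemma B.2 and Jensen's inequality, $f\in\mathcal B_{\hat T}$ with probability at least $1-2n^{-2}$ under each prior.

Let $\mathbb T_0=\{t\in\mathbb T:\pi'(\mathcal B_t)\ge n^{-3}\}$. The event $\hat T\notin\mathbb T_0$ has probability at most $2n^{-2}+|\mathbb T|n^{-3}\le3n^{-2}$ under $\pi'$, hence at most $4n^{-2}$ under $\pi$. For $t\in\mathbb T_0$ and $f\in\mathcal B_t$, Jensen's inequality and Lemma B.3(i) give
$$\int\frac{\mathsf L_f^2}{\mathsf P_{\pi'}}\le n^3\,\mathbb E_{f'\sim\pi'}\Big[\int\frac{\mathsf L_f^2}{\mathsf L_{f'}}\ \Big|\ f'\in\mathcal B_t\Big]\le n^C.$$
Also, $\mathsf P_\pi/\mathsf L_f$ has mean one given $f$. Apply Markov's inequality to $\mathsf L_f/\mathsf P_{\pi'}$ and to $\mathsf P_\pi/\mathsf L_f$. It shows that $\mathsf P_\pi/\mathsf P_{\pi'}\le n^{C+4}$ with probability at least $1-8n^{-2}$. Hence $\mathrm{KL}(\mathsf P_\pi\|\mathsf P_{\pi'})\preceq p\epsilon^2$. ∎

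### Proof of Lemma B.6

Work in $L^2(\tilde P_X\otimes N(0,1))$. Put $v_\ell(x,y)=e_y(f(r_\ell x))$, $v_{-1}=0$ and $\Delta_\ell=v_\ell-v_{\ell-1}$. Then $\|\Delta_\ell\|\le C$, and $\mathbb E\|\Delta_\ell\|^2\le C\omega_\ell$ by Lemma B.1(iii). The density of a labeled prompt under $\bar\pi$ is
$$\mathbb E\,v_\Lambda^{\otimes(p+1)}=\sum_{\ell_1,\dots,\ell_{p+1}\le\Lambda}\mathbb E[\Delta_{\ell_1}\otimes\dots\otimes\Delta_{\ell_{p+1}}].$$
We code each of these $(\Lambda+1)^{p+1}$ terms to accuracy $C\epsilon$. Let $\ell\ge\ell'$ be its two largest levels, and put $G=\epsilon^{-1/(p+\beta)}$.

*Case $2^{\ell'd}\ge G$.* The random tensor has expected norm at most $C\sqrt{\omega_\ell\omega_{\ell'}}\le C\sqrt{\omega_\ell G^{-\beta}}$. By Lemma B.4, at most $1+\omega_\ell G^{-\beta}/\epsilon^2$ realizations suffice. After rounding values and coefficients to multiples of $n^{-2}$, each takes $\preceq2^{\ell d}$ bits. By (4), the total is $\preceq J+JG^{-\beta}/\epsilon\le2JG^p$.

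*Case $2^{\ell'd}<G$.* The term depends on the inputs through at most $JG^p$ product cells. In orthonormal Hermite polynomials, $e_y(t)=\sum_jt^jH_j(y)/\sqrt{j!}$. Truncating at degree $\lambda$ costs at most $C/n$. So the term is within $C/n$ of a bounded subset of a fixed space of dimension $\preceq JG^p$. Again $\preceq JG^p$ bits suffice.

Including $\tilde P_X$, the code has $\preceq JG^p=\epsilon^{-d_p/\alpha}$ bits. If $\pi$ and $\pi'$ share a code, the densities under $\bar\pi$ and $\bar\pi'$ are $\preceq\epsilon$ apart in $L^2$. They are at least $e^{-CY}$ when the labels lie in $[-Y,Y]$, so their squared Hellinger distance is at most $e^{CY}\epsilon^2$. Passing to $P_X$ and to records, and using Lemma B.3(iv), gives $\mathsf H^2(\mathsf P_\pi,\mathsf P_{\pi'})\le e^{CY}\epsilon^2$.

On admissible contexts, $\log(\mathsf P_\pi/\mathsf P_{\pi'})\le CY$, so Lemma B.3(iii) applies. Keep one prior for each code. ∎

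### Proof of Lemma B.7

We use polynomial pooling, as in Zaheer et al. (2017). By Lemma B.1(iii), $M^\nu(D,z)$ is jointly continuous in $D$, $z$ and the mixture weights. By compactness, it suffices to treat finitely many $\nu$, to accuracy $1/(2n)$.

Let $\phi$ be the Bernstein basis of degree $2p$ on a simplex containing $\mathcal U$. Its coordinates are nonnegative and sum to one. Polynomials of this degree interpolate arbitrary values at $2p$ points. Hence $s=\frac1k\sum_i\phi(u_i)$ determines the empirical measure of any context of length at most $p$. A regular context has distinct examples, so $s$ determines its length and its examples up to order.

The regular contexts form a compact set. On it, $M^\nu$ is therefore a continuous function of $(s/(1+\tau),z)$. Extend this function by Tietze's theorem and approximate it uniformly by a ReLU network, which serves as the decoder. Approximate $\phi$ by another ReLU network, and pad its output with zeros to dimension $m$.

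After renormalization, the original coordinates are arbitrarily close to $\phi/(1+\tau)$ once the approximation is fine and $m$ is large. Padding changes neither the depths nor the spectral products, and it adds a number of weights linear in $m$. All the budgets in Section 2.2 thus hold for large $m$. ∎

### Proof of Lemma B.8

Put $S=\log(2|\mathcal N|)$ and $R_0=\min_\nu R_{\rm BG}(M^\nu)$, and write $\hat\theta=\theta(\hat\nu)$. Let $\Delta_{\nu,k}$ be $M^\nu-M^\pi$ at length $k$, evaluated after clipping the labels to $[-Y,Y]$. Put $A_\nu=\sum_{k\le p}\Delta_{\nu,k}(P^k)^2$. A superscript $j$ refers to the $j$-th training prompt.

**Step 1 (training error).** Let $\delta_\nu=M_{\theta(\nu)}-M^\pi$ and $\eta=y_{k+1}-M^\pi(P^k)$. Up to a term free of $\nu$, the objective in (2) is $\sum_{j,k}(\delta_\nu^2-2\delta_\nu\eta)$. Given the past and the query, $\eta$ is centered and sub-Gaussian with variance proxy $1+B^2$. Iterated conditioning gives, for small $c$,
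$$\mathbb E\exp\Big(c\sum_{j,k}\big(2\delta_\nu\eta-\tfrac12\delta_\nu^2\big)\Big)\le1.$$
The expected maximum over $\nu$ of the inner sum is thus at most $CS$. By the definition of $\hat\nu$,
$$\tfrac12\,\mathbb E\sum_{j,k}\delta_{\hat\nu}^2\le n\min_\nu R_{\rm BG}(M_{\theta(\nu)})+CS.$$
Irregular prompts have probability at most $2n^{-2}$, so Lemma B.7 yields
$$\mathbb E\sum_jA^j_{\hat\nu}\le C(nR_0+S).\tag{12}$$

**Step 2 (the loss is nearly a function of $T$).** Attach to each prompt the variable $T$ of Proposition 3.1, with $K=p$. Condition on $T=t$, where $|t|\le Y$. Let $\tilde D^k$ have the same inputs and noise as $D^k$, but task $g_t$. For $k<p$, define
$$\mu_{k,t}(z)=\mathbb E\,\Delta_{\nu,k}(\tilde D^k,z),\qquad a_\nu(t)^2=\sum_{k<p}\|\mu_{k,t}\|^2.$$
The derivative of a posterior mean in a label is a posterior covariance. By Lemma B.1(ii), $\Delta_{\nu,k}$ is therefore $C/k$-Lipschitz in each label. Hence $a_\nu$ is $C\sqrt p$-Lipschitz, and it is bounded by $C\sqrt p$.

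Put $\zeta_k=\Delta_{\nu,k}(P^k)-\mu_{k,t}(x_{k+1})$. Replacing $D^k$ by $\tilde D^k$ changes $\Delta_{\nu,k}$ by at most $Cp^{-1/2}\cdot\frac1k\sum_{i\le k}|h(x_i)|$. By (H), replacing one example of $\tilde D^k$ changes it by at most $CY/k$. Lemma B.2 and McDiarmid's inequality give $\mathbb E_te^{ck\zeta_k^2/Y^2}\le C$. Since $\sum_kY^2/k\le C\lambda^2$, Jensen's inequality gives
$$\mathbb E_t\exp\Big(c\sum_{k<p}\zeta_k^2/\lambda^2\Big)\le C.$$

The sum $\Sigma=\sum_{k<p}\mu_{k,t}(x_{k+1})^2$ has independent, bounded, nonnegative terms and mean $a_\nu(t)^2$. So $e^{c(\Sigma-2a_\nu^2)}$ and $e^{c(a_\nu^2/2-\Sigma)}$ have mean at most one. Set
$$Z_\nu=4\sum_{k<p}\zeta_k^2+2(\Sigma-2a_\nu^2)_++2(a_\nu^2/2-\Sigma)_++4B^2,$$
where the last term covers $k=p$. On $|T|\le Y$,
$$A_\nu\le4a_\nu(T)^2+Z_\nu,\qquad a_\nu(T)^2\le4A_\nu+Z_\nu,\qquad\mathbb E[e^{cZ_\nu/\lambda^2}\mid T]\le C.$$

Define $w_\nu(t)=(a_\nu(t)-\lambda^2)_+$ and $Z'_\nu=(Z_\nu-\lambda^4)_+$, setting both to zero when $|T|>Y$. Put $A'_\nu=\min(A_\nu,9\lambda^4)$. Then
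$$A_\nu\le A'_\nu+8w_\nu(T)^2+Z'_\nu+Cp\,\mathbf 1_{\{|T|>Y\}},\qquad w_\nu(T)^2\le4A_\nu+Z'_\nu,\tag{13}$$
and $\mathbb Ee^{cZ'_\nu/\lambda^2}\le1+1/n$ for large $n$.

**Step 3 (from training to test prompts).** The exponential moment bound for a maximum over $|\mathcal N|$ sums gives
$$\mathbb E\max_\nu\sum_j\big(\tfrac12\mathbb EA'_\nu-A'^{\,j}_\nu\big)\le C\lambda^4S,\qquad\mathbb E\max_\nu\sum_jZ'^{\,j}_\nu\le C\lambda^2S.\tag{14}$$
We next show that, with probability at least $1-n^{-2}$, every $\nu$ satisfies
$$\mathbb E\,w_\nu(T)^2\preceq\frac1N\sum_jw_\nu(T^j)^2+\frac pN.\tag{15}$$
This is trivial if $I:=\lfloor N/(3\lambda)\rfloor$ is zero, since $w_\nu^2\le Cp$. Otherwise divide $\mathbb R$ into $I$ intervals of equal probability under the continuous law of $T$. With probability at least $1-Ie^{-N/I}\ge1-n^{-2}$, each interval contains some $T^j$. The oscillations of $w_\nu$ over the intervals sum to at most its total variation, which is at most $CY\sqrt p$. Hence
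$$\mathbb Ew_\nu(T)^2\le\frac2I\sum_jw_\nu(T^j)^2+\frac{CY^2p}I,$$
which is (15).

Apply the first inequality in (13) to a fresh prompt, with $\nu=\hat\nu$. Bound its terms by (14), (15), the second inequality in (13), and $\mathbb EZ'_\nu\le C\lambda^2/n$. Together with Lemma B.7, this gives
$$p\,\mathbb ER_{\rm BG}(M_{\hat\theta})\preceq\frac1N\,\mathbb E\sum_jA^j_{\hat\nu}+\frac{S+p}N.$$
Insert (12) and divide by $p$. ∎
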